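# Borrowing Strength for Derivatives: Minimax Recovery of Individual Dynamics from Longitudinal and Functional Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how accurately an individual trajectory and its derivatives can be recovered when each of $n$ Gaussian trajectories is measured with noise at $m$ random times. The benchmark is the conditional expectation that one would use if the mean, covariance and error variance were known. For trajectories of Sobolev smoothness $\alpha>1$, the minimax excess risk over this benchmark for the $\nu$th derivative has exact order $\{d/(nm)\}^{2(\alpha-\nu)/(2\alpha+1)}$, where $d$ is an explicit effective number of principal components. This holds for all $n\ge1$ and $m\ge2$, without logarithmic factors or eigengap conditions. If only smoothness is assumed, then $d\asymp\min\{n,m^{1/(2\alpha+1)}\}$. Pooling therefore improves on the rate of smoothing each curve separately precisely when $n$ is of larger order than $m^{1/(2\alpha+1)}$. One trajectory estimate attains the rate for all derivative orders at once. It also yields error bounds for derivative principal component scores and low-dimensional representations that do not deteriorate as the design becomes dense.

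Keywords: Best linear unbiased prediction, Derivatives, Empirical Bayes, Functional principal component analysis, Minimax regret, Phase transition.

## 1. Introduction

In longitudinal studies one often needs the rate of change of a particular subject, such as a growth velocity. A few noisy measurements say little about a derivative, so information is borrowed from the other subjects. The usual device is to estimate the mean and covariance from the pooled sample and substitute them into the best linear unbiased predictor (BLUP). This is the approach of Rice and Wu (2001) and of Yao, Müller and Wang (2005). Liu and Müller (2009) extended it to derivatives. Dai, Müller and Tao (2018) combined it with the eigenfunctions of the derivative process to obtain derivative principal component analysis (DPCA), and argued that pooling remains useful for dense designs.

The available theory does not say how useful it is. For $n$ subjects with $m$ measurements each and a fixed number of components, Dai et al. (2018) bound the distance between the estimated and the ideal predictor of a derivative by $O_p\{m^2(a_n+b_n)\}$. Here $a_n+b_n$ is a smoothing error of order at least $(\log n/n)^{1/2}$. For the principal component scores of a new subject, Gajardo, Dai and Müller (2021) reduce the power of $m$ to one. Both bounds get worse when more measurements are taken, and neither comes with a lower bound.

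Much more is known about population quantities. Rates from sparse to dense designs are available for means and covariances (Cai and Yuan, 2010, 2011; Zhang and Wang, 2016). Optimal rates are known for mean derivatives (Berger and Holzmann, 2025) and for eigenfunctions (Hall, Müller and Wang, 2006; Yan and Yao, 2026). These results do not settle individual prediction, since the BLUP involves the inverse of an $m\times m$ matrix whose condition number grows with $m$. Closer in aim, Golovkine, Klutchnikoff and Patilea (2022) use the pooled sample to tune a smoother for single curves. Horiguchi, Ma and Szabó (2023) study function estimation in a two-level Gaussian model. Alberti et al. (2021) give excess risk bounds of order $n^{-1/2}$ for learning an optimal linear estimator from fully observed signals. We are not aware of an earlier minimax rate for the cost of estimating the BLUP of a trajectory or its derivatives.

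Our main result gives this rate for every $n$ and $m$. When the only assumption is that the trajectories have smoothness $\alpha$, the minimax excess risk for the $\nu$th derivative has order

$$
\Big[\max\big\{m,\ n\,m^{2\alpha/(2\alpha+1)}\big\}\Big]^{-2(\alpha-\nu)/(2\alpha+1)}. \tag{1}
$$

Thus, in the worst case, each additional subject is worth $m^{2\alpha/(2\alpha+1)}$ measurements. We also determine how faster decay of the eigenvalues raises this value.

The upper bound uses maximum likelihood over a finite sieve, analyzed with the exponential inequality method of Barron and Cover (1991) and Zhang (2006). Relating empirical Bayes risk to density estimation through the score function is familiar from Jiang and Zhang (2009), and the vector version of the empirical Bayes problem goes back to Efron and Morris (1972). In our setting the curve must also be predicted where it was not observed. The main new tool is an inequality bounding the integrated prediction error by $C/m$ times a Kullback–Leibler divergence, for every $m\ge2$. We combine it with a sieve that resolves weaker components more coarsely. The lower bound compares two Bayes risks directly.

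Section 2 introduces the model and the risk, Section 3 the estimator, and Section 4 the results. The sieve and all proofs are in the Appendix.

## 2. Predicting Derivatives of Random Trajectories

### 2.1 Preliminaries

Let $\|\cdot\|$ be the norm of $L^2[0,1]$. Fix a real $\alpha>1$, and let $\nu$ denote an integer with $0\le\nu<\alpha$. Take an orthonormal basis $e_1,e_2,\dots$ such that, for $0\le s\le\alpha$,

$$
\|u\|_s^2=\sum_{k\ge1}k^{2s}\langle u,e_k\rangle^2
$$

is equivalent to the squared norm of the Sobolev space $H^s[0,1]$. Sufficiently regular boundary-corrected wavelets have this property (Cohen, Daubechies and Vial, 1993), so no periodicity is imposed. Let $V_M$ be the span of $e_1,\dots,e_M$ and $\Pi_M$ the projection onto it.

Let $X$ be a Gaussian process with mean $\mu$ and covariance $G=\sum_k\lambda_k\phi_k\otimes\phi_k$, where $\lambda_1\ge\lambda_2\ge\cdots\ge0$. We assume

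$$
E\|X\|_\alpha^2\le L,\qquad \lambda_k\le\ell_k\quad(k\ge1). \tag{2}
$$

The first condition is the sample path smoothness used by Cai and Yuan (2010). In the second, $(\ell_k)$ is any nonnegative sequence with $\ell_1>0$ for which $k^{2\alpha+1}\ell_k$ is nonincreasing.

The case of no information on the eigenvalues is included. The first condition gives $\sum_{j>p}\lambda_j\le E\|X-\Pi_pX\|^2\le L(p+1)^{-2\alpha}$, and $p=\lfloor k/2\rfloor$ then gives $\lambda_k\le L(2/k)^{2\alpha+1}$. With this choice of $\ell_k$ the second condition is automatic.

### 2.2 Sampling Model and BLUP

For independent copies $X_1,\dots,X_n$ of $X$ we observe the times $T_{ij}$ and the values

$$
Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad j=1,\dots,m.
$$

The times have density $f$, and the errors are $N(0,\sigma^2)$. Write $\theta=(\mu,G,\sigma^2)$. Let $\Theta$ be the set of parameters satisfying (2) and $v_0\le\sigma^2\le v_1$.

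Put $S_iu=(u(T_{i1}),\dots,u(T_{im}))^T$ and $\Sigma_i=(G(T_{ij},T_{il}))_{j,l}+\sigma^2I$. The BLUP of $X_i$ is

$$
\tilde X_{i,\theta}(t)=\mu(t)+G(t,\mathbf T_i)\Sigma_i^{-1}(\mathbf Y_i-S_i\mu). \tag{3}
$$

At the true parameter we write $\tilde X_i$. It is the conditional expectation of $X_i$ given all the data. If $\phi_{k,\nu}$ are the eigenfunctions of the derivative process $X^{(\nu)}$, then $\tilde\xi_{ik,\nu}=\langle\tilde X_i^{(\nu)}-\mu^{(\nu)},\phi_{k,\nu}\rangle$ are the predicted derivative principal component scores of Dai et al. (2018).

Every function-valued statistic $Z$ satisfies

$$
E\|Z-X_i^{(\nu)}\|^2=E\|\tilde X_i^{(\nu)}-X_i^{(\nu)}\|^2+E\|Z-\tilde X_i^{(\nu)}\|^2. \tag{4}
$$

The first term on the right is unavoidable. The second is the excess risk, or regret, due to not knowing $\theta$. Our object is

$$
\mathcal R_\nu(n,m)=\inf_Z\sup_{\theta\in\Theta}E\|Z-\tilde X_1^{(\nu)}\|^2 .
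$$

### 2.3 The Effective Number of Components

Let $d$ be the largest $k\le n$ such that

$$
m\ell_k\ge1\qquad\text{and}\qquad nm\,\ell_k\ge(nm/k)^{1/(2\alpha+1)}, \tag{5}
$$

and let $d=1$ if there is no such $k$. Informally, the first inequality says that the $k$th score can be detected in a single curve. The second says that the $k$th component is not swamped by the noise incurred in learning its shape. Set

$$
M=\big\lceil(nm/d)^{1/(2\alpha+1)}\big\rceil,\qquad \delta=mM^{-2\alpha}.
$$

The letters $c,C$ denote positive constants depending only on $\alpha,L,\ell_1,v_0,v_1$, the bounds on $f$ and the basis, and $\asymp$ denotes equality up to such constants. Since $\ell_k\le\ell_1k^{-2\alpha-1}$,

$$
d\le Cm^{1/(2\alpha+1)}\le CM,\qquad \delta\asymp dM/n. \tag{6}
$$

## 3. Estimation of Individual Derivatives

We construct $\hat X_i\in V_M$ and predict $X_i^{(\nu)}$ by $\hat X_i^{(\nu)}$.

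If $d<n$, we use the finite set $\mathcal N$ of Appendix A.1. Each of its elements describes a Gaussian process with paths in $V_M$. It is thus a mixed effects model of the kind fitted by James, Hastie and Sugar (2000) and Paul and Peng (2009). Let $\hat\theta_i$ maximize over $\mathcal N$ the Gaussian likelihood of the responses given the times, with ties broken by a fixed ordering. The likelihood uses all subjects if $n\le m^2$, and all subjects except the $i$th if $n>m^2$. Then set

$$
\hat X_i=\tilde X_{i,\hat\theta_i}.
$$

If $d=n$, no pooling is needed. We let $\hat X_i$ be the least squares fit to $\mathbf Y_i$ from $V_M$ when the design $\mathbf T_i$ is regular in the sense of Appendix A.2, and $\hat X_i=0$ otherwise.

For a representation with $K$ components, apply ordinary principal component analysis to the curves $\hat X_1^{(\nu)},\dots,\hat X_n^{(\nu)}$. Let $\hat X_{i,K}^{(\nu)}$ be the resulting $K$-term approximation of $\hat X_i^{(\nu)}$, including the sample mean.

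The estimator does not use $\nu$ or $f$, but it is tuned to the class $\Theta$, and the search over $\mathcal N$ is exponential in size. It shows which accuracy is attainable. We make no claim of adaptivity or computational efficiency.

## 4. Minimax Rates

The regularity conditions are listed in Appendix A.2. They require Gaussian trajectories and errors, and a design density bounded above and away from zero.

**Theorem 1.** *Suppose (A1)–(A3) hold. For all $n\ge1$, $m\ge2$, $i\le n$ and $0\le\nu<\alpha$,*

$$
\sup_{\theta\in\Theta}E\|\hat X_i^{(\nu)}-\tilde X_i^{(\nu)}\|^2\le C\Big(\frac d{nm}\Big)^{2(\alpha-\nu)/(2\alpha+1)}.
$$

No other procedure has a better rate.

**Theorem 2.** *Under the same conditions,*

$$
\mathcal R_\nu(n,m)\ge c\Big(\frac d{nm}\Big)^{2(\alpha-\nu)/(2\alpha+1)}.
$$

*This remains true if $\mu=0$ and if $f$ and $\sigma^2$ are known.*

The regret is therefore the error of univariate derivative estimation from $nm/d$ observations. Solving (5) gives the following values of $d$.

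| Information on the eigenvalues | Order of $d$ |
|---|---|
| None | $\min\{n,\ m^{1/(2\alpha+1)}\}$ |
| At most $r$ are nonzero | $\min\{n,\ r,\ m^{1/(2\alpha+1)}\}$ |
| $\ell_k=k^{-a}$ for a fixed $a>2\alpha+1$ | $\min\{n,\ (nm)^{2\alpha/(a(2\alpha+1)-1)},\ m^{1/a}\}$ |
| $\ell_k=k^{-2\alpha-1}e^{-k}$ | $\min\{n,\ \log m\}$ |

The first row gives (1). By Theorem 2 with $n=1$, a rule that uses only the subject's own data has worst-case regret at least $cm^{-2(\alpha-\nu)/(2\alpha+1)}$. Pooling improves this order if and only if $n/d\to\infty$. For example, with $\alpha=2$ and no information on the eigenvalues,

$$
\mathcal R_1(n,m)\asymp
\begin{cases}m^{-2/5},& n\le m^{1/5},\\[2pt] n^{-2/5}m^{-8/25},& n> m^{1/5}.\end{cases}
$$

For bounded $m$ the rate is always $n^{-2(\alpha-\nu)/(2\alpha+1)}$, although (3) involves a bivariate surface and its diagonal. For dense designs there is no floor at $1/n$, in contrast to mean and covariance estimation. The regret tends to zero whenever $nm\to\infty$.

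Our last result concerns the two outputs of DPCA, its scores and its low-dimensional representations. Let $O_K$ be the infimum of $E\|Z-X_1^{(\nu)}\|^2$ over statistics $Z$ with values in a nonrandom affine space of dimension at most $K$. Both $Z$ and the space may depend on the true $\theta$. The competitors include the $K$-term representations of Liu and Müller (2009) and of Dai et al. (2018) with all population quantities known.

**Theorem 3.** *Suppose (A1)–(A3) hold, and let $r_{nm}=\{d/(nm)\}^{(\alpha-\nu)/(2\alpha+1)}$.*

*(i) For any estimate $\hat\mu^{(\nu)}$ and any estimate $\hat\phi_{k,\nu}$ of unit norm, the score $\hat\xi_{ik,\nu}=\langle\hat X_i^{(\nu)}-\hat\mu^{(\nu)},\hat\phi_{k,\nu}\rangle$ satisfies*

$$
|\hat\xi_{ik,\nu}-\tilde\xi_{ik,\nu}|=O_p\big(r_{nm}+\|\hat\mu^{(\nu)}-\mu^{(\nu)}\|+\|\hat\phi_{k,\nu}-\phi_{k,\nu}\|\big).
$$

*(ii) For every $\theta\in\Theta$ and every $K$,*

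$$
\Big\{\frac1n\sum_{i=1}^nE\|\hat X_{i,K}^{(\nu)}-X_i^{(\nu)}\|^2\Big\}^{1/2}\le O_K^{1/2}+Cr_{nm}.
$$

In (i) the errors in the population quantities are not multiplied by a power of $m$. In (ii) the remainder does not depend on $K$, and repeated eigenvalues are allowed.

## Appendix

### A.1 Constructing the Sieve

For a vector $F$ of $p$ functions, let $\|F\|_s^2$ be the sum of the squared norms of its entries. For any $x>0$, a ball $\{\|F\|_\alpha\le C_0\}$ can be partitioned into at most $\exp(Cpx)$ sets of $L^2$ diameter at most $Cx^{-\alpha}$, with $C$ independent of $p$ and $x$.

To see this, note that one set suffices if $x<1$. Otherwise discard the basis coefficients beyond $J=\lceil x\rceil$, at a cost of $C_0J^{-\alpha}$. What remains is an ellipsoid with semi-axes $C_0k^{-\alpha}$, $k\le J$, each repeated $p$ times. By comparison of volumes it is covered by $3^{pJ}(J^J/J!)^{\alpha p}\le(3e^\alpha)^{pJ}$ balls of radius $C_0J^{-\alpha}$.

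For each $\theta\in\Theta$, fix a choice of eigenfunctions and define

$$
F_0=(\mu,\lambda_1^{1/2}\phi_1,\dots,\lambda_d^{1/2}\phi_d),\qquad
F_a=(\lambda_k^{1/2}\phi_k:\ 2^{a-1}d<k\le2^ad),\quad a\ge1.
$$

Put $R=\sum_{k>d}\lambda_k\phi_k\otimes\phi_k$ and $R_\Delta(t)=R(t,t)$. By (2), $\sum_a\|F_a\|_\alpha^2\le L$. Since $H^\alpha$ is an algebra, $\|R_\Delta\|_\alpha\le C\sum_k\lambda_k\|\phi_k\|_\alpha^2\le C$.

Let $M_a=2^{-\gamma a}M$, where $\gamma=1+1/(4\alpha)$. Apply the partition above to each $F_a$ with $x=M_a$, and to $R_\Delta$ with $x=M$. Divide $[v_0,v_1]$ into intervals of length at most $M^{-\alpha}$. The common refinement is a finite partition of $\Theta$.

From each nonempty cell choose one parameter and replace its process $X$ by $\Pi_MX$. The resulting parameters form $\mathcal N$. Because $\gamma>1$,

$$
\log|\mathcal N|\le CM+C\sum_{a\ge0}2^adM_a\le CdM. \tag{7}
$$

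### A.2 Assumptions, Proofs and Auxiliary Results

**(A1)** The $X_i$ are i.i.d. Gaussian processes satisfying (2), with $\alpha>1$ and $(\ell_k)$ as in Section 2.1.

**(A2)** The $T_{ij}$ are i.i.d. with a density satisfying $0<f_0\le f\le f_1<\infty$ on $[0,1]$.

**(A3)** The $\epsilon_{ij}$ are i.i.d. $N(0,\sigma^2)$ with $0<v_0\le\sigma^2\le v_1<\infty$. Trajectories, times and errors are independent.

Let $\Theta_0$ be defined like $\Theta$ but without the eigenvalue bounds. It contains both $\Theta$ and $\mathcal N$. By Sobolev embedding, $\mu$ and $G$ are uniformly bounded over $\Theta_0$.

For a single subject we drop the index $i$. We write $\boldsymbol\mu=S\mu$, $\Gamma=\Sigma-\sigma^2I$, $\Omega=\Sigma^{-1}$ and $\mathbf s=\Omega(\mathbf Y-\boldsymbol\mu)$, and $p_\theta$ for the density of $\mathbf Y$ given $\mathbf T$. Primes refer to a second parameter $\theta'\in\Theta_0$, and $g=\tilde X_{\theta'}-\tilde X_\theta$. Expectations are under $\theta$ unless indicated otherwise. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$. Define

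$$
D_{\mathbf T}=\int p_\theta\log\frac{p_\theta}{p_{\theta'}},\qquad
\rho_{\mathbf T}=-\log\int\sqrt{p_\theta p_{\theta'}},
$$

$$
D(\theta,\theta')=ED_{\mathbf T},\qquad h^2(\theta,\theta')=1-Ee^{-\rho_{\mathbf T}}.
$$

**Gaussian calculations.** Let $\mathbf b=\boldsymbol\mu'-\boldsymbol\mu$, and let $x_1,\dots,x_m$ be the eigenvalues of $\Sigma\Omega'$. Then

$$
\begin{aligned}
D_{\mathbf T}&=\tfrac12\mathbf b^T\Omega'\mathbf b+\tfrac12\sum_k(x_k-1-\log x_k),\\
\rho_{\mathbf T}&=\tfrac14\mathbf b^T(\Sigma+\Sigma')^{-1}\mathbf b+\tfrac12\sum_k\log\frac{1+x_k}{2\sqrt{x_k}} .
\end{aligned}\tag{8}
$$

Jensen's inequality gives $\rho_{\mathbf T}\le D_{\mathbf T}/2$. Termwise comparison gives

$$
\sum_k\frac{(x_k-1)^2}{x_k+1}\le4D_{\mathbf T},\qquad \sum_k\Big(\frac{x_k-1}{x_k+1}\Big)^2\le4\rho_{\mathbf T}.
$$

Let $W=(\Omega+\Omega')^{-1/2}$. The two sums equal $\|W(\Omega'-\Omega)\Sigma^{1/2}\|_F^2$ and $\|W(\Omega'-\Omega)W\|_F^2$, respectively. Since $W^{-2}\preceq(2/v_0)I$,

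$$
E(|\mathbf s'-\mathbf s|^2\mid\mathbf T)=|\Omega'\mathbf b|^2+\|(\Omega'-\Omega)\Sigma^{1/2}\|_F^2\le CD_{\mathbf T}, \tag{9}
$$

$$
\|\Omega'-\Omega\|_F^2\le C\|(\Omega'-\Omega)W\|_F^2\le C\rho_{\mathbf T}. \tag{10}
$$

The sum of the two directed divergences is half of $\mathbf b^T(\Omega+\Omega')\mathbf b+\operatorname{tr}(\Omega'\Sigma+\Omega\Sigma'-2I)$. The trace equals $\operatorname{tr}\{\Omega(\Sigma-\Sigma')\Omega'(\Sigma-\Sigma')\}$. Hence

$$
D_{\mathbf T}\le C(|\mathbf b|^2+\|\Sigma-\Sigma'\|_F^2),\qquad D_{\mathbf T}\le Cm. \tag{11}
$$

The first bound holds for any two Gaussian laws with covariances at least $v_0I$.

We also need a bound on the error variances. For any orthogonal projection $P$ of rank at least $m/2$,

$$
m(\sigma^2-\sigma'^2)^2\le C\{\rho_{\mathbf T}+\operatorname{tr}(P\Gamma)+\operatorname{tr}(P\Gamma')\}. \tag{12}
$$

Indeed, $N=\sigma^{-2}I-\Omega$ satisfies $0\preceq N\preceq I/v_0$ and $N\preceq\Gamma/v_0^2$, so $\|PNP\|_F^2\le v_0^{-3}\operatorname{tr}(P\Gamma)$. Now take Frobenius norms in $(\sigma^{-2}-\sigma'^{-2})P=P(N-N'+\Omega-\Omega')P$ and use (10).

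**Regular designs.** Fix $\beta$ with $\max\{1/2,3/(2\alpha+1)\}<\beta<1$, and divide $[0,1]$ into $B=\lceil m^\beta\rceil$ equal bins. A design is *regular* if $m\ge m_0$ and every bin contains between $f_0m/(2B)$ and $2f_1m/B$ of its points. Here $m_0$ is a sufficiently large constant. Chernoff's bound gives, for every fixed $q>0$,

$$
P(\mathbf T\text{ is not regular}\mid T_1,T_2)\le C_qm^{-q}. \tag{13}
$$

We choose $m_0$ so that, for $m\ge m_0$, we have $P(\mathbf T\text{ is regular})\ge1/2$ and $2m^{3/(2\alpha+1)}\le B\le m/2$.

For $s,t$ in the same bin $I$,

$$
|u(s)-u(t)|^2\le B^{-1}\int_I(u^{(1)})^2. \tag{14}
$$

Averaging over the design points in each bin shows that $\|u\|^2\le C|Su|^2/m+2B^{-2}\|u^{(1)}\|^2$ for a regular design. If $M\le2m^{3/(2\alpha+1)}$ and $u\in V_M$, then $\|u^{(1)}\|\le CM\|u\|$, and the last term can be absorbed once $m_0$ is large. In that case

$$
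\|u\|^2\le C|Su|^2/m\qquad(u\in V_M). \tag{15}
$$

We next prove four auxiliary results.

**Lemma 1.** *If $d<n$, then for every $\theta\in\Theta$ there is $\theta^*\in\mathcal N$ with $D(\theta,\theta^*)\le C\delta$.*

*Proof.* Let $\theta^*$ come from the cell of $\theta$. Let $F_a^*$ be the projected blocks of the chosen representative, and form $R^*$ from these blocks. Projection changes a block by at most $CM^{-\alpha}$ in $L^2$. It changes $R_\Delta$ by at most $CM^{-\alpha}$ as well, because

$$
\|u^2-(\Pi_Mu)^2\|\le\|u-\Pi_Mu\|\,\|u+\Pi_Mu\|_\infty\le CM^{-\alpha}\|u\|_\alpha^2.
$$

Therefore

$$
\|F_a-F_a^*\|\le CM_a^{-\alpha},\qquad \|R_\Delta-R_\Delta^*\|+|\sigma^2-\sigma^{*2}|\le CM^{-\alpha}.
$$

Since $d<n$, one of the inequalities in (5) fails at $k=d+1$.

Suppose first that $m\ell_{d+1}<1$. The eigenvalues in block $a\ge1$ are then at most $C2^{-a(2\alpha+1)}/m$. As linear maps into $L^2$, both $F_a$ and $F_a^*$ therefore have operator norm at most $C2^{-a(\alpha+1/2)}m^{-1/2}$. It follows that

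$$
\|R-R^*\|_{L^2([0,1]^2)}\le Cm^{-1/2}\sum_{a\ge1}2^{-a(\alpha+1/2)}M_a^{-\alpha}\le Cm^{-1/2}M^{-\alpha},
$$

since $\gamma\alpha=\alpha+1/4$. Represent both processes with the same standard normal coefficients for the first $d$ components, and condition on these coefficients. Convexity of the divergence and (11) give

$$
D(\theta,\theta^*)\le C\big\{m\|F_0-F_0^*\|^2+m^2\|R-R^*\|^2+m\|R_\Delta-R_\Delta^*\|^2+m(\sigma^2-\sigma^{*2})^2\big\}\le C\delta .
$$

Suppose instead that the second inequality in (5) fails. Then $\ell_{d+1}\le M/(nm)$, so

$$
\sum_{k>d}\ell_k\le Cd\,\ell_{d+1}\le CM^{-2\alpha}.
$$

Both $R$ and $R^*$ have trace at most this amount. Use common coefficients for all components and condition on all of them. This gives

$$
D(\theta,\theta^*)\le Cm\{\|F_0-F_0^*\|^2+\operatorname{tr}R+\operatorname{tr}R^*+(\sigma^2-\sigma^{*2})^2\}\le C\delta.\qquad\square
$$

**Proposition 1.** *For all $m\ge2$ and $\theta,\theta'\in\Theta_0$,*

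$$
E\|\tilde X_{\theta'}-\tilde X_\theta\|^2\le C\,D(\theta,\theta')/m.
$$

*Proof.* Add a further measurement $(T_0,Y_0)$ of the same subject. We condition on $m-2$ of the responses, so that any two of the remaining three complete a sample of size $m$.

For $j,l\in\{0,1,2\}$, let $r_j$ be $Y_j$ minus its conditional mean, and let $c_{jl}$ be the conditional covariance of $Y_j$ and $Y_l$. Both are taken given all the times and $Y_3,\dots,Y_m$. Put

$$
\mathbf r=(r_1,r_2)^T,\qquad \mathbf C=(c_{jl})_{j,l=1,2},\qquad \boldsymbol\kappa=\mathbf C^{-1}(c_{10},c_{20})^T.
$$

Under either parameter the $c_{jl}$ are bounded and $\mathbf C\succeq v_0I$.

Gaussian conditioning in two steps gives $\tilde X_\theta(T_0)=Y_0-r_0+\boldsymbol\kappa^T\mathbf r$. Hence

$$
g(T_0)=(r_0-r_0')+\boldsymbol\kappa'^T(\mathbf r'-\mathbf r)+(\boldsymbol\kappa'-\boldsymbol\kappa)^T\mathbf r .
$$

The vector $\boldsymbol\kappa$ is a bounded Lipschitz function of the $c_{jl}$, which depend only on the times. Given the times, $\mathbf r$ has bounded second moment. By exchangeability of the indices $0,1,2$, the difference $r_0-r_0'$ has the same law as $r_1-r_1'$, and $c_{j0}-c_{j0}'$ has the same law as $c_{12}-c_{12}'$ for $j=1,2$. Thus

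$$
f_0E\|g\|^2\le E\,g(T_0)^2\le CE|\mathbf r'-\mathbf r|^2+CE\|\mathbf C'-\mathbf C\|_F^2. \tag{16}
$$

The right side involves only the original $m$ measurements. With $J=\{1,2\}$, the block inverse formula gives $\mathbf C=(\Omega_{JJ})^{-1}$ and $\mathbf r=\mathbf C\mathbf s_J$. Therefore

$$
\|\mathbf C'-\mathbf C\|_F\le C\|(\Omega'-\Omega)_{JJ}\|_F,\qquad
\mathbf r'-\mathbf r=\mathbf C'(\mathbf s'-\mathbf s)_J+(\mathbf C'-\mathbf C)\mathbf s_J.
$$

Moreover $E(|\mathbf s_J|^2\mid\mathbf T)\le2/v_0$, and

$$
E\{(s_j'-s_j)^2\mid\mathbf T\}\ge\{(\Omega'-\Omega)\Sigma(\Omega'-\Omega)\}_{jj}\ge v_0\sum_l(\Omega'-\Omega)_{jl}^2.
$$

So the right side of (16) is at most $CE|(\mathbf s'-\mathbf s)_J|^2$. By exchangeability this equals $(2C/m)E|\mathbf s'-\mathbf s|^2$, and (9) finishes the proof. $\square$

**Lemma 2.** *If $\theta,\theta'\in\Theta_0$ and $h^2(\theta,\theta')\le1/4$, then $D(\theta,\theta')\le Ch^2(\theta,\theta')$.*

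*Proof.* Call two Gaussian laws *close* if their value of $\rho$ is bounded by a constant. By (8) this is equivalent, up to the value of the constant and in any dimension, to

$$
C^{-1}\Sigma\preceq\Sigma'\preceq C\Sigma,\qquad
\mathbf b^T\Omega\mathbf b+\|\Omega^{1/2}(\Sigma'-\Sigma)\Omega^{1/2}\|_F^2\le C. \tag{17}
$$

For close laws, the quadratic expression in (17), the Kullback–Leibler divergence, $\rho$ and $1-e^{-\rho}$ are all of the same order. The quadratic expression changes by a bounded factor when $\Omega$ is replaced by a comparable matrix. The triangle inequality therefore shows that closeness is transitive, with an enlarged constant.

Suppose $m\ge m_0$. Since $P(\rho_{\mathbf T}>1)\le h^2/(1-e^{-1})<1/2$, some regular design $\mathbf T$ has $\rho_{\mathbf T}\le1$. Fix it. We show that the two laws of $\mathbf Y$ are close at every other regular design $\mathbf T^\circ$, whose evaluation map we denote by $S^\circ$.

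Let $(A\mathbf y)_l$ be the average of those $y_j$ for which $T_j$ lies in the bin of $T_l^\circ$. By regularity $A$ has bounded operator norm, and (14) gives

$$
|S^\circ u-ASu|^2\le CmB^{-2}\|u\|_1^2\le C\|u\|_\alpha^2. \tag{18}
$$

When $\mathbf T^\circ=\mathbf T$, the matrix $A$ is an orthogonal projection $A_0$ of rank $B$. Using (18) and then (12) with $P=I-A_0$, we obtain $m(\sigma^2-\sigma'^2)^2\le C$.

Let $Q_\theta=N(A\boldsymbol\mu,A\Gamma A^T+\sigma^2I)$ be the law of $ASX+\boldsymbol\epsilon$. By convexity, the divergence between the law of $S^\circ X+\boldsymbol\epsilon$ and $Q_\theta$ is at most $E|S^\circ X-ASX|^2/(2v_0)\le C$. These two laws are therefore close, and likewise for $\theta'$.

It remains to compare $Q_\theta$ with $Q_{\theta'}$. By data processing, $N(A\boldsymbol\mu,A\Sigma A^T+I)$ and its primed version are close. Their covariances are comparable to those of $Q_\theta$ and $Q_{\theta'}$. The covariance difference of $Q_{\theta'}$ and $Q_\theta$ is

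$$
A(\Sigma'-\Sigma)A^T+(\sigma'^2-\sigma^2)(I-AA^T),
$$

and the second term has bounded Frobenius norm. Hence (17) holds for $Q_\theta$ and $Q_{\theta'}$. Transitivity now proves the claim. In particular, $D_{\mathbf T}\le C(1-e^{-\rho_{\mathbf T}})$ at every regular design, so these designs contribute at most $Ch^2$ to $D$.

For the other designs, and for any $m$, let $\Delta_{jl}$ be the expression $|\mathbf b|^2+\|\Sigma-\Sigma'\|_F^2$ for the bivariate marginals of $(Y_j,Y_l)$. By (11), $D_{\mathbf T}\le C\sum_{j<l}\Delta_{jl}$. The bivariate marginals have bounded means and covariance eigenvalues in $[v_0,C]$, so they are always close. Data processing then gives $E\Delta_{12}\le Ch^2$. Since $\Delta_{12}$ depends only on $(T_1,T_2)$, (13) with $q=2$ shows that the irregular designs also contribute at most $Ch^2$. $\square$

**Lemma 3.** *Suppose $M\le m/2$, and put $\eta_{\mathbf T}=E\{|S(X-\Pi_MX)|^2\mid\mathbf T\}$. There is $c>0$ such that, for all $\theta\in\Theta_0$ and $\theta'\in\mathcal N$,*

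$$
E\big\{\exp(c|Sg|^2)\,(p_{\theta'}/p_\theta)^{1/2}(\mathbf Y)\ \big|\ \mathbf T\big\}\le e^{\eta_{\mathbf T}} .
$$

*Proof.* We have $(p_\theta p_{\theta'})^{1/2}=e^{-\rho_{\mathbf T}}q$, where $q$ is a Gaussian density with covariance $2W^2$. Under $q$, the means of $\mathbf s$ and $\mathbf s'$ are $\mathbf w$ and $-\mathbf w$, where $\mathbf w=(\Sigma+\Sigma')^{-1}\mathbf b$. The covariances of $\mathbf s$ and $\mathbf s'$ are at most $(2/v_0)I$. By (8) and (10),

$$
E_q|\mathbf s'-\mathbf s|^2=4|\mathbf w|^2+2\|(\Omega'-\Omega)W\|_F^2\le C\rho_{\mathbf T},\qquad E_q|\mathbf s|^2\le Cm.
$$

Since $S\tilde X_\theta=\mathbf Y-\sigma^2\mathbf s$,

$$
Sg=\sigma'^2(\mathbf s-\mathbf s')+(\sigma^2-\sigma'^2)\mathbf s.
$$

Apply (12) with $P$ the projection onto the orthogonal complement of $SV_M$. Here $\operatorname{tr}(P\Gamma')=0$ and $\operatorname{tr}(P\Gamma)\le\eta_{\mathbf T}$. Hence $E_q|Sg|^2\le C(\rho_{\mathbf T}+\eta_{\mathbf T})$.

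A Gaussian vector $\mathbf z$ with covariance at most $I/(4c)$ satisfies $Ee^{c|\mathbf z|^2}\le\exp(2cE|\mathbf z|^2)$. The covariance of $Sg$ under $q$ is bounded. For small $c$, the expectation in the lemma is therefore at most $\exp\{-\rho_{\mathbf T}+2cC(\rho_{\mathbf T}+\eta_{\mathbf T})\}\le e^{\eta_{\mathbf T}}$. $\square$

**Proof of Theorem 1.** Since $\hat X_i\in V_M$,

$$
\|\hat X_i-\tilde X_i\|_\nu^2\le M^{2\nu}\|\hat X_i-\tilde X_i\|^2+M^{-2(\alpha-\nu)}\|\tilde X_i\|_\alpha^2.
$$

Jensen's inequality gives $E\|\tilde X_i\|_\alpha^2\le L$. It therefore suffices to prove

$$
E\|\hat X_i-\tilde X_i\|^2\le CM^{-2\alpha}. \tag{19}
$$

We use $E\eta_{\mathbf T}\le f_1L\delta$ below. We also use the crude bound

$$
E(\|\hat X_i-\tilde X_i\|^2\mid\mathbf T_i)\le Cm^2\qquad(d<n), \tag{20}
$$

which holds because $|\tilde X_{\theta'}(t)|\le C(m+m^{1/2}|\mathbf Y|)$ for all $\theta'\in\Theta_0$, by (3).

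*Case $d=n$.* Here $M\asymp m^{1/(2\alpha+1)}$. At a regular design, $S(\hat X-\Pi_MX)$ is the projection of $S(X-\Pi_MX)+\boldsymbol\epsilon$ onto $SV_M$. By (15) and (13),

$$
E\|\hat X-X\|^2\le C(M^{-2\alpha}+M/m+m^{-1})\le CM^{-2\alpha}.
$$

Then (4) gives (19).

In the other two cases, take $\theta^*$ from Lemma 1. Let $\Lambda$ be the sum of $\log(p_\theta/p_{\theta^*})(\mathbf Y_j)$ over the subjects $j$ used in the likelihood. By definition of the maximizer $\hat\theta$,

$$
\sum_j\log(p_{\hat\theta}/p_\theta)(\mathbf Y_j)\ge-\Lambda. \tag{21}
$$

*Case $d<n\le m^2$.* Here $M\le2m^{3/(2\alpha+1)}$ and $M^{-2\alpha}\ge cm^{-3}$. By (13) and (20), irregular designs contribute at most $CM^{-2\alpha}$ to (19). We may therefore assume $m\ge m_0$, so that $M\le m/2$. Define

$$
U=\log\sum_{\theta'\in\mathcal N}\prod_{j=1}^n\exp\big\{c|S_j(\tilde X_{j,\theta'}-\tilde X_j)|^2-\eta_{\mathbf T_j}\big\}(p_{\theta'}/p_\theta)^{1/2}(\mathbf Y_j).
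$$

Lemma 3 gives $Ee^U\le|\mathcal N|$, so $EU\le CdM$ by (7). Keeping only the term $\theta'=\hat\theta$ and using (21),

$$
c\sum_j|S_j(\hat X_j-\tilde X_j)|^2\le U+\sum_j\eta_{\mathbf T_j}+\Lambda/2 .
$$

Take expectations. Lemma 1, (6) and symmetry among the subjects give $E|S_i(\hat X_i-\tilde X_i)|^2\le C\delta$.

Conditional Jensen gives $E|S_i(\tilde X_i-\Pi_M\tilde X_i)|^2\le E\eta_{\mathbf T}\le C\delta$. Now apply (15) to $\hat X_i-\Pi_M\tilde X_i$, and use $E\|\tilde X_i-\Pi_M\tilde X_i\|^2\le LM^{-2\alpha}$. This proves (19).

*Case $d<n$ and $n>m^2$.* Here $\hat\theta$ is computed from $n'=n-1$ subjects and is independent of subject $i$. By Proposition 1 it suffices to show that $ED(\theta,\hat\theta)\le C\delta$.

By (6), $dM\le Cn^{2/3}$. Bounded $n$ is covered by (20), so we may assume that $\log|\mathcal N|\le n'/16$ and $D(\theta,\theta^*)\le1/8$. Define

$$
U=\log\sum_{\theta'\in\mathcal N}e^{n'h^2(\theta,\theta')}\prod_{j\ne i}(p_{\theta'}/p_\theta)^{1/2}(\mathbf Y_j).
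$$

Since $e^x(1-x)\le1$, we have $Ee^U\le|\mathcal N|$. By (21),

$$
n'h^2(\theta,\hat\theta)\le U+\Lambda/2, \tag{22}
$$

and hence $Eh^2(\theta,\hat\theta)\le C\delta$.

Given $\mathbf T$, a summand of $\Lambda$ has mean $D_{\mathbf T}\le Cm$, computed with $\theta'=\theta^*$. Its conditional variance is

$$
\tfrac12\sum_k(x_k-1)^2+\mathbf b^T\Omega'\Sigma\Omega'\mathbf b\le2(1+\max_kx_k)D_{\mathbf T}\le CmD_{\mathbf T}.
$$

Its second moment is therefore at most $Cm\delta$. By (22) and the inequalities of Markov and Chebyshev,

$$
P\{h^2(\theta,\hat\theta)>1/4\}\le P(U>n'/8)+P(\Lambda>n'/4)\le e^{-n'/16}+Cm\delta/n.
$$

Use Lemma 2 off this event and (11) on it. Since $m^2<n$ and $\delta\ge c/n$,

$$
ED(\theta,\hat\theta)\le C\delta+Cm(e^{-n'/16}+m\delta/n)\le C\delta.\qquad\square
$$

**Proof of Theorem 2.** Fix $f$ and $\sigma^2$. We use processes whose scores are visible on the left half of the interval, while their shapes on the right half must be learned.

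Let $\psi$ be infinitely differentiable, supported in $(0,1)$, with $\|\psi\|=1$. Put

$$
\psi_l(t)=(2d)^{1/2}\psi(2dt-l+1),\qquad \chi_k(t)=(2M)^{1/2}\psi(2Mt-M-k+1)
$$

for $l\le d$ and $k\le M$. These functions are orthonormal and have disjoint supports. The $\psi_l$ are supported in $(0,1/2)$ and the $\chi_k$ in $(1/2,1)$.

For an $M\times d$ matrix $\omega$ with rows $\omega_k^T$, let

$$
X_i=a\sum_{l\le d}\zeta_{il}\psi_l+b\sum_{k\le M}(\omega_k^T\zeta_i)\chi_k,\qquad a^2=\frac{c_a}m,\quad b^2=\frac{c_b}{nm},
$$

where the $\zeta_i$ are independent $N(0,I_d)$ vectors. Give $\omega$ independent standard normal entries, and let $\mathcal E=\{\|\omega\|_{\rm op}^2\le\kappa M\}$. The constants will be chosen in the order $c_a$, $\kappa$, $c_b$.

*The parameter lies in $\Theta$ on $\mathcal E$.* We have $\|\sum_kz_k\chi_k\|_\alpha^2\le CM^{2\alpha}|\mathbf z|^2$. This follows from disjointness of the supports for integer orders, and by interpolation otherwise. The same holds for the $\psi_l$ with $d$ in place of $M$. On $\mathcal E$, (6) therefore gives

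$$
E(\|X\|_\alpha^2\mid\omega)\le C(a^2d^{2\alpha+1}+\kappa b^2dM^{2\alpha+1})\le C(c_a+\kappa c_b).
$$

The covariance has rank $d$, and its largest eigenvalue is at most $a^2+\kappa b^2M$. By the definition of $d$, we have $\ell_d\ge c\max\{1/m,M/(nm)\}$. This eigenvalue is thus at most $C(c_a+\kappa c_b)\ell_d$. So (2) holds when $c_a$ and $\kappa c_b$ are small enough. Fix such a $c_a$.

*Reduction to a vector problem.* Let $\mathcal D$ denote the data. Put $\mathbf v=\omega\zeta_1$ and $\tilde{\mathbf v}=E(\mathbf v\mid\omega,\mathcal D)$. On $[1/2,1]$ we have $\tilde X_1=b\sum_k\tilde v_k\chi_k$. Projecting a predictor $Z$ onto the orthogonal functions $\chi_k^{(\nu)}$ gives a statistic $\hat{\mathbf v}$ with

$$
\|Z-\tilde X_1^{(\nu)}\|^2\ge cb^2M^{2\nu}|\hat{\mathbf v}-\tilde{\mathbf v}|^2. \tag{23}
$$

Averaging also over $\omega$, every statistic $\hat{\mathbf v}$ satisfies

$$
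E|\hat{\mathbf v}-\tilde{\mathbf v}|^2\ge E|\tilde{\mathbf v}|^2-E|E(\mathbf v\mid\mathcal D)|^2. \tag{24}
$$

*The first term in (24).* Let $\check\zeta$ be the conditional mean of $\zeta_1$ given $\mathbf T_1$ and the responses of subject 1 in $[0,1/2]$. It is independent of $\omega$, and

$$
E\check\zeta_l^2=E\frac{u_l}{1+u_l},\qquad u_l=\frac{a^2}{\sigma^2}\sum_j\psi_l(T_{1j})^2.
$$

We have $Eu_l\asymp c_a$ and $Eu_l^2\le Cc_a^2(1+d/m)\le Cc_a^2$. The Cauchy–Schwarz inequality gives $E\check\zeta_l^2\ge(Eu_l)^2/E(u_l+u_l^2)\ge c_1>0$, where $c_1$ does not depend on $\kappa$ or $c_b$. Since $\omega\check\zeta$ is a conditional expectation of $\mathbf v$ given less information than $(\omega,\mathcal D)$,

$$
E|\tilde{\mathbf v}|^2\ge E|\omega\check\zeta|^2\ge c_1Md.
$$

*The second term in (24).* Revealing all the $\zeta_i$ can only increase this term. Given the $\zeta_i$ and the times, each row $\omega_k$ is observed in a separate Gaussian linear model with information matrix

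$$
J_k=\frac{b^2}{\sigma^2}\sum_{i,j}\chi_k(T_{ij})^2\zeta_i\zeta_i^T.
$$

The posterior mean of $\omega_k$ has conditional mean zero and conditional covariance $J_k(I+J_k)^{-1}\preceq J_k$. Using $d\le n$,

$$
E\{E(v_k\mid\mathcal D)^2\}\le E(\zeta_1^TJ_k\zeta_1)\le\frac{f_1b^2m}{v_0}\{(n-1)d+d(d+2)\}\le\frac{3f_1c_b}{v_0}\,d .
$$

For small $c_b$, the right side of (24) is therefore at least $c_1Md/2$.

*Restriction to $\mathcal E$.* Jensen's inequality gives $E|\tilde{\mathbf v}|^4\le E|\mathbf v|^4\le9(Md)^2$. The standard bound $E\|\omega\|_{\rm op}^2\le C(M+d)$ for Gaussian matrices (Vershynin, 2018, Section 4.4) and (6) give $P(\mathcal E^c)\le C/\kappa$.

Let $\hat{\mathbf v}_\tau$ be the projection of $\hat{\mathbf v}$ onto the centered ball of radius $\tau(Md)^{1/2}$. Let $\mathcal A$ be the event that $\mathcal E$ occurs and $\tilde{\mathbf v}$ lies in this ball. Then $P(\mathcal A^c)\le C/\kappa+9/\tau^4$. Applying the bound from (24) to $\hat{\mathbf v}_\tau$ gives

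$$
E\big(1_{\mathcal E}|\hat{\mathbf v}-\tilde{\mathbf v}|^2\big)\ge E\big(1_{\mathcal A}|\hat{\mathbf v}_\tau-\tilde{\mathbf v}|^2\big)\ge Md\big\{c_1/2-2\tau^2P(\mathcal A^c)-6P(\mathcal A^c)^{1/2}\big\}.
$$

Choose $\tau$ large, and then $\kappa$ large, so that the last factor is at least $c_1/4$. Finally choose $c_b$ small enough for the two earlier requirements. By (23),

$$
\mathcal R_\nu(n,m)\ge cb^2dM^{2\nu+1}\asymp M^{-2(\alpha-\nu)}.\qquad\square
$$

**Proof of Theorem 3.** For (i), the Cauchy–Schwarz inequality bounds $|\hat\xi_{ik,\nu}-\tilde\xi_{ik,\nu}|$ by

$$
\|\hat X_i^{(\nu)}-\tilde X_i^{(\nu)}\|+\|\hat\mu^{(\nu)}-\mu^{(\nu)}\|+\|\tilde X_i^{(\nu)}-\mu^{(\nu)}\|\,\|\hat\phi_{k,\nu}-\phi_{k,\nu}\|.
$$

Now use Theorem 1 and $E\|\tilde X_i^{(\nu)}-\mu^{(\nu)}\|^2\le C$.

For (ii), let $Z$ take values in a nonrandom affine space $\mathcal L$ of dimension at most $K$. Principal component analysis minimizes the sum of squared residuals over such spaces, so

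$$
\sum_i\|\hat X_{i,K}^{(\nu)}-\hat X_i^{(\nu)}\|^2\le\sum_i\operatorname{dist}^2(\hat X_i^{(\nu)},\mathcal L).
$$

Also, for every $i$, $E\operatorname{dist}^2(\tilde X_i^{(\nu)},\mathcal L)\le E\|Z-\tilde X_1^{(\nu)}\|^2$. Two applications of the triangle inequality and Theorem 1 give

$$
\Big\{\frac1n\sum_iE\|\hat X_{i,K}^{(\nu)}-\tilde X_i^{(\nu)}\|^2\Big\}^{1/2}\le\{E\|Z-\tilde X_1^{(\nu)}\|^2\}^{1/2}+Cr_{nm}.
$$

Combine this with (4) and the inequality $\{w^2+(x+y)^2\}^{1/2}\le(w^2+x^2)^{1/2}+y$ for $x,y\ge0$. Taking the infimum over $Z$ and $\mathcal L$ completes the proof. $\square$
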